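\documentclass[10pt]{article}
\usepackage[leqno]{amsmath}
\usepackage{amssymb,amsthm,mathrsfs}
\usepackage[margin=1.15in]{geometry}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\dbE}{\mathbb{E}}
\newcommand{\dbF}{\mathbb{F}}
\newcommand{\dbP}{\mathbb{P}}
\newcommand{\dbR}{\mathbb{R}}
\newcommand{\dbS}{\mathbb{S}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\Th}{\Theta}
\newcommand{\bTh}{{\bar\Theta}}
\newcommand{\Stab}{\boldsymbol{\Theta}^{\mu}}
\newcommand{\Lmu}{L^{\mu,2}_{\dbF^t}}
\newcommand{\Umu}{\mathscr{U}^{\mu,2}[t,\infty)}
\newcommand{\lan}{\langle}
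\newcommand{\ran}{\rangle}
\newcommand{\les}{\leqslant}
\newcommand{\ges}{\geqslant}
\DeclareMathOperator{\Ric}{Ric}

\begin{document}

\title{\bf Definite Stochastic Linear Quadratic Controls with\\
A Recursive Cost in Infinite Horizon: A Short Direct Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\bf Abstract.} Li and Yong characterized the open-loop and closed-loop solvability of an infinite horizon stochastic linear quadratic (LQ, for short) problem with a recursive cost by a forward-backward stochastic differential equation (FBSDE, for short) and an algebraic Riccati equation (ARE, for short). We give a short, self-contained proof under their hypotheses: constant coefficients, a weighted $L^2$-stable uncontrolled system, positive definite weights, and deterministic, weighted square integrable linear terms in the cost. The ARE is solved by its positive semi-definite supersolution of least trace. This yields an explicit solution of the FBSDE, and one integration by parts then gives both characterizations, with existence and uniqueness of the optimal control. No finite horizon control problem, iteration, or existence theorem for backward stochastic equations is needed. We also solve directly the equation for the affine part of the optimal feedback, a point left open by Li and Yong.

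\medskip

\noindent{\bf Keywords.} Linear quadratic control, recursive cost functional, weighted $L^2$-stabilizer, algebraic Riccati equation, forward-backward stochastic differential equation.

\medskip

\noindent{\bf AMS 2020 Mathematics Subject Classification.} 93E20, 49N10, 60H10.

\section{Introduction}

Let $W(\cdot)$ be a one-dimensional standard Brownian motion on a complete probability space $(\Omega,\mathcal F,\dbP)$. Fix an arbitrary initial time $t\ges0$, and let $\dbF^t=\{\mathcal F^t_s\}_{s\ges t}$ be the augmented filtration generated by the increments of $W(\cdot)$ after $t$. Given $A,C\in\dbR^{n\times n}$ and $B,D\in\dbR^{n\times m}$, the {\it state equation} is
\begin{equation}\label{state}
\left\{\begin{aligned}
&dX(s)=[AX(s)+Bu(s)]ds+[CX(s)+Du(s)]dW(s),\qquad s\ges t,\\
&X(t)=x.
\end{aligned}\right.
\end{equation}
We write $\dbS^k$, $\dbS^k_+$ and $\dbS^k_{++}$ for the symmetric, the positive semi-definite and the positive definite matrices of order $k$. With $Q\in\dbS^n$, $S\in\dbR^{m\times n}$ and $R\in\dbS^m$, the running cost is
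$$f(s,x,u)=\lan Qx,x\ran+2\lan Sx,u\ran+\lan Ru,u\ran+2\lan q(s),x\ran+2\lan r(s),u\ran.$$
The {\it recursive cost} is the initial value $\widehat Y(t)$ for the backward stochastic differential equation (BSDE, for short)
$$d\widehat Y(s)=[E\widehat Y(s)+F\widehat Z(s)-f(s,X(s),u(s))]ds+\widehat Z(s)dW(s),\qquad s\ges t,$$
where $E$ and $F$ are real constants. As in \cite[Sections 2--3]{LY}, this equation with $L^1$ data is understood through its representation formula. That is, the cost functional is defined by
\begin{equation}\label{cost}
J(t,x;u(\cdot))=\dbE\int_t^\infty\mu_t(s)f(s,X(s),u(s))ds,\qquad
\mu_t(s)=e^{-(E+\frac{F^2}2)(s-t)-F[W(s)-W(t)]}.
\end{equation}
The weight $\mu_t(s)$ is denoted by $\mu(s)/\mu(t)$ in \cite{LY}. Put
$$(\varphi,\psi)_\mu=\dbE\int_t^\infty\mu_t(s)\lan\varphi(s),\psi(s)\ran ds,\qquad\|\varphi\|_\mu^2=(\varphi,\varphi)_\mu,$$
and let $\Lmu(\dbR^k)$ be the space of $\dbF^t$-progressively measurable $\dbR^k$-valued processes of finite norm. For a deterministic function one has $\|\varphi\|_\mu^2=\int_t^\infty e^{-E(s-t)}|\varphi(s)|^2ds$. The set of controls is $\Umu=\Lmu(\dbR^m)$. Since $\mu_t(\cdot)$ is positive and continuous, a control has locally square integrable paths, so \eqref{state} has a unique continuous adapted solution $X(\cdot\,;t,x,u(\cdot))$.

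For $\Th\in\dbR^{m\times n}$ and $v(\cdot)\in\Umu$, the {\it closed-loop system} is
\begin{equation}\label{closed}
dX=[(A+B\Th)X+Bv]ds+[(C+D\Th)X+Dv]dW,\qquad X(t)=x.
\end{equation}
The matrix $\Th$ is a {\it weighted $L^2$-stabilizer} if, for $v(\cdot)=0$ and every $x$, the solution lies in $\Lmu(\dbR^n)$. The set $\Stab$ of such matrices does not depend on $t$. A {\it strategy} is a pair $(\Th,v(\cdot))\in\Stab\times\Umu$. Its {\it outcome} from $x$ is $u=\Th X+v$, with $X$ solving \eqref{closed}, and its cost is the cost of the outcome. Our standing hypothesis is the following.

\medskip

{\bf(H)} One has $0\in\Stab$, $R\in\dbS^m_{++}$ and $Q-S^\top R^{-1}S\in\dbS^n_{++}$. The functions $q(\cdot)$ and $r(\cdot)$ are deterministic and measurable, with $\int_0^\infty e^{-Es}\big(|q(s)|^2+|r(s)|^2\big)ds<\infty$.

\medskip

\noindent This is hypothesis (H4) of \cite{LY}, the weighted integrals of $q(\cdot)$ and $r(\cdot)$ being taken in expectation as in \cite[(3.1)]{LY}. It makes the quadratic part of $f$ positive definite in $(x,u)$. By Lemma \ref{Lyap} below, it also makes \eqref{cost} finite for every control.

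\medskip

{\bf Problem (LQ).} Given $x\in\dbR^n$, minimize $J(t,x;u(\cdot))$ over $u(\cdot)\in\Umu$.

\medskip

\noindent A minimizer is an {\it open-loop optimal control}. A strategy is {\it closed-loop optimal} if it has the least cost among all strategies, simultaneously for every $x$. The problem is {\it open-loop}, respectively {\it closed-loop}, {\it solvable} if such a control, respectively strategy, exists.

\medskip

Recursive criteria in continuous time go back to Duffie--Epstein \cite{DE} and, in optimal control, to Peng \cite{Peng}, both in 1992. In 2026, Li--Yong treated the LQ case in a finite horizon \cite{LYf} and then in an infinite horizon \cite{LY}. The main results of the latter paper, Theorems 5.2 and 5.3, describe the open-loop optimal controls of Problem (LQ) by an FBSDE and the closed-loop optimal strategies by an ARE. They are proved by multiplying the state and the control by $\sqrt{\mu_t}$, quoting the theory of Sun--Yong \cite{SY18,SY20} for the resulting classical problem, and transforming back. That theory, which also covers indefinite weights, reaches the ARE as a limit of differential Riccati equations from finite horizon problems. It also relies on the well-posedness of BSDEs in an infinite horizon, and this is needed in \cite{LY} because the transformation makes $q(\cdot)$ and $r(\cdot)$ random. Even the ordinary differential equation for the affine part of the feedback is solved there only through such a BSDE; see \cite[Remark 5.4]{LY}.

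In this paper, we prove both theorems under (H), in the original variables and without quoting any result of LQ or BSDE theory. Two observations keep the proof short. First, among the positive semi-definite matrices satisfying the Riccati {\it inequality} there is one of least trace, and a single comparison shows that it satisfies the {\it equation}. Second, only the sufficiency of the FBSDE has to be proved. The ARE gives an explicit solution of the FBSDE, hence an optimal control, and by strict convexity there is no other. Thus the adjoint equation never has to be solved for a general control.

Several ingredients are classical. Lemma \ref{Lyap} is the usual Lyapunov theory of mean-square stability, whose weighted form appears in \cite[Propositions 3.2 and 3.4]{LY}; we include a proof. The comparison in Proposition \ref{Riccati} is one step of the iteration of Kleinman \cite{Kleinman} and Wonham \cite{Wonham} (see also \cite{DH}). We apply it to an extremal element, as in Perron's method, so that there is no sequence whose convergence must be studied. Trace optimization has been used for Riccati equations before: over feedback gains in \cite{LA} and, for the stochastic problem, in \cite{ZJ}; and under the opposite Riccati inequality, by semidefinite programming, in \cite{AZ}. Lemma \ref{verify} is the standard duality argument of stochastic LQ control (cf.\ \cite{Bismut}). Finally, the matrices $A-FC$ and $B-FD$ below are the ones produced by Girsanov's transformation. For that reduction in a finite horizon, and for the approximation by bounded controls which we also use, see \cite{MLM} and the references there. Here the measure is not changed.

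Section 2 contains the Lyapunov lemma, and Section 3 solves the two deterministic equations. The main results are Theorems \ref{open-thm} and \ref{closed-thm}. Section 5 adds deterministic nonhomogeneous terms to the state equation.

\section{Weighted $L^2$-Stabilizers and the Lyapunov Operator}

We say that a process $X(\cdot)$ {\it has all moments} if $\dbE\sup_{s\in[t,T]}|X(s)|^p<\infty$ for all finite $T>t$ and $p\ges1$. Besides It\^o's formula, we use two textbook facts. The solution of a linear stochastic differential equation with constant coefficients and deterministic initial state has all moments if its nonhomogeneous terms are bounded, or are deterministic and locally square integrable. In particular, $\mu_t$ and $1/\mu_t$ have all moments. Also, a local martingale whose supremum in absolute value over each bounded interval is integrable is a martingale.

Below, $M(\cdot)$ denotes a continuous local martingale with $M(t)=0$, and $K,\delta$ denote positive constants; all three may vary. Since $d\mu_t=-E\mu_tds-F\mu_tdW$, any two It\^o processes $dX=a\,ds+c\,dW$ and $dY=g\,ds+Z\,dW$ in $\dbR^n$ satisfy
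\begin{equation}\label{Ito}
d\big(\mu_t\lan Y,X\ran\big)=\mu_t\big[\lan g-EY-FZ,X\ran+\lan Y,a-Fc\ran+\lan Z,c\ran\big]ds+dM.
\end{equation}
Set
$$\widehat A=A-FC-\tfrac E2I,\qquad\widehat B=B-FD,$$
and define a linear operator $\cL^\Th$ on $\dbS^n$ by
\begin{equation}\label{L}
\cL^\Th P=P(\widehat A+\widehat B\Th)+(\widehat A+\widehat B\Th)^\top P+(C+D\Th)^\top P(C+D\Th).
\end{equation}
If $X$ solves \eqref{closed} and $Y=PX$, then \eqref{Ito} becomes
\begin{equation}\label{energy}
\begin{aligned}
d\big(\mu_t\lan PX,X\ran\big)=\mu_t\big[&\lan(\cL^\Th P)X,X\ran+2\lan[\widehat B^\top P+D^\top P(C+D\Th)]X,v\ran\\
&+\lan PDv,Dv\ran\big]ds+dM.
\end{aligned}
\end{equation}
This identity gives all that we need about stability.

\begin{lemma}\label{Lyap}
{\rm(i)} If $\Th\in\Stab$, then $\cL^\Th$ is invertible, and $\cL^\Th P\les0$ implies $P\ges0$.

{\rm(ii)} One has $\Th\in\Stab$ if and only if $\cL^\Th P<0$ for some $P\in\dbS^n_+$. In this case, the solution of \eqref{closed} satisfies
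\begin{equation}\label{estimate}
\|X\|_\mu^2\les K\big(|x|^2+\|v\|_\mu^2\big),\qquad x\in\dbR^n,\quad v(\cdot)\in\Umu.
\end{equation}
\end{lemma}

\begin{proof}
(i) Let $v=0$, $\Lambda\in\dbS^n$, $T>t$ and $P(s)=e^{(T-s)\cL^\Th}\Lambda$. As $\dot P+\cL^\Th P=0$, the computation \eqref{energy} shows that $\mu_t(s)\lan P(s)X(s),X(s)\ran$ is a local martingale. It has all moments, so it is a martingale, and
$$\big\lan\big(e^{(T-t)\cL^\Th}\Lambda\big)x,x\big\ran=\dbE\big[\mu_t(T)\lan\Lambda X(T),X(T)\ran\big].$$
Hence $e^{\tau\cL^\Th}$ maps $\dbS^n_+$ into itself for $\tau\ges0$. Since $\Th\in\Stab$, the right-hand side is integrable in $T\in[t,\infty)$ for all $x$ and $\Lambda$, so $\tau\mapsto e^{\tau\cL^\Th}$ is integrable on $[0,\infty)$. Therefore the eigenvalues of $\cL^\Th$ have negative real parts, and $-(\cL^\Th)^{-1}=\int_0^\infty e^{\tau\cL^\Th}d\tau$ maps $\dbS^n_+$ into itself.

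(ii) If $\Th\in\Stab$, take $P=-(\cL^\Th)^{-1}I$. Conversely, let $P\ges0$ and $\cL^\Th P<0$. By Young's inequality, the bracket in \eqref{energy} is at most $-\delta|X|^2+K|v|^2$. Integrating and dropping the non-negative terminal term, we get
$$\delta\int_t^T\mu_t|X|^2ds\les\lan Px,x\ran+K\int_t^T\mu_t|v|^2ds+M(T),\qquad T\ges t.$$
Take expectations along bounded stopping times that reduce $M$ and increase to $\infty$. Monotone convergence gives \eqref{estimate}, and the case $v=0$ gives $\Th\in\Stab$.
\end{proof}

\section{The Riccati Equation and the Affine Term}

Let (H) hold. For $P\in\dbS^n_+$, put
$$\cQ(P)=P\widehat A+\widehat A^\top P+C^\top PC+Q,\quad\ \cS(P)=\widehat B^\top P+D^\top PC+S,\quad\ \cR(P)=R+D^\top PD>0.$$
The ARE of \cite[Theorem 5.3]{LY} reads
\begin{equation}\label{ARE}
\Ric(P)\equiv\cQ(P)-\cS(P)^\top\cR(P)^{-1}\cS(P)=0.
\end{equation}
A solution is {\it weighted $L^2$-stabilizing} if $\Th_P\equiv-\cR(P)^{-1}\cS(P)$ belongs to $\Stab$. For each $\Th$, the matrix $Q^\Th=Q+S^\top\Th+\Th^\top S+\Th^\top R\Th$ is positive definite by (H), and completing the square gives
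$$\cL^\Th P+Q^\Th=\Ric(P)+(\Th-\Th_P)^\top\cR(P)(\Th-\Th_P).$$
Consequently, for all $P\in\dbS^n_+$ and $\Th\in\dbR^{m\times n}$,
\begin{equation}\label{min}
\Ric(P)\les\cL^\Th P+Q^\Th,\qquad\hbox{with equality for }\Th=\Th_P.
\end{equation}

\begin{proposition}\label{Riccati}
Let {\rm(H)} hold. Then \eqref{ARE} has exactly one solution $P$ in $\dbS^n_+$. It is positive definite and weighted $L^2$-stabilizing, and the eigenvalues of $G=\widehat A+\widehat B\Th_P$ have negative real parts.
\end{proposition}

\begin{proof}
Consider the closed set of supersolutions
$$\cK=\{P\in\dbS^n_+\mid\Ric(P)\les0\}.$$
For every $\Th\in\Stab$, it contains $P^\Th\equiv-(\cL^\Th)^{-1}Q^\Th$, by Lemma \ref{Lyap}(i) and \eqref{min}. In particular, it is not empty. The trace has compact sublevel sets in $\dbS^n_+$, so we may choose $P\in\cK$ of least trace. Note that $P'\in\cK$ and $P'\les P$ force $P'=P$.

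Let $\Th=\Th_P$. By \eqref{min}, $\cL^\Th P=\Ric(P)-Q^\Th<0$, so $\Th\in\Stab$ by Lemma \ref{Lyap}(ii). Moreover,
$$\cL^\Th(P-P^\Th)=\Ric(P)\les0.$$
Lemma \ref{Lyap}(i) gives $P^\Th\les P$. Hence $P^\Th=P$, and the last display says that $\Ric(P)=0$.

If $P'\in\dbS^n_+$ is any solution, then $P'\in\cK$, and $\cL^\Th(P-P')\les0$ by \eqref{min}. So $P'\les P$, and again $P'=P$. Finally, $PG+G^\top P\les\cL^\Th P<0$. Thus $P$ has trivial kernel, and $Gz=\lambda z$ with $0\ne z\in\mathbb C^n$ implies $2(\operatorname{Re}\lambda)\,z^*Pz<0$.
\end{proof}

From now on, $P$ is this solution, and
\begin{equation}\label{barTh}
\bTh=\Th_P=-(R+D^\top PD)^{-1}\big[(B-FD)^\top P+D^\top PC+S\big].
\end{equation}
The affine part of the optimal feedback will be
\begin{equation}\label{barv}
\bar v(s)=-(R+D^\top PD)^{-1}\big[(B-FD)^\top\eta(s)+r(s)\big],
\end{equation}
where $\eta(\cdot)$ is locally absolutely continuous and satisfies
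\begin{equation}\label{eta}
\dot\eta(s)=-\big[A-EI-FC+(B-FD)\bTh\big]^\top\eta(s)-\bTh^\top r(s)-q(s),\qquad\hbox{a.e. }s\ges t.
\end{equation}
The matrix in brackets is $G-\frac E2I$. This leads to the direct argument sought in \cite[Remark 5.4]{LY}.

\begin{proposition}\label{affine}
Let {\rm(H)} hold. Then \eqref{eta} has exactly one solution in $\Lmu(\dbR^n)$, namely
\begin{equation}\label{eta-formula}
\eta(s)=\int_s^\infty e^{(\tau-s)(G-\frac E2I)^\top}\big[\bTh^\top r(\tau)+q(\tau)\big]d\tau.
\end{equation}
In particular, $\bar v(\cdot)$ is deterministic and belongs to $\Umu$.
\end{proposition}

\begin{proof}
In terms of $y(s)=e^{-Es/2}\eta(s)$, the equation is $\dot y=-G^\top y-h$, where $h(s)=e^{-Es/2}[\bTh^\top r(s)+q(s)]$ is square integrable. Since $e^{\tau G}$ decays exponentially, $y(s)=\int_s^\infty e^{(\tau-s)G^\top}h(\tau)d\tau$ is a solution, and it is square integrable by Young's convolution inequality. This gives \eqref{eta-formula} and $\|\eta\|_\mu<\infty$. Any other solution differs from $y$, path by path, by $e^{-sG^\top}c$, which grows exponentially unless $c=0$. For an adapted solution, $c$ is $\mathcal F^t_t$-measurable, hence deterministic, and uniqueness follows.
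\end{proof}

\section{Open-Loop and Closed-Loop Solvability}

For a control $u(\cdot)$, consider the FBSDE on $[t,\infty)$
\begin{equation}\label{FBSDE}
\left\{\begin{aligned}
&dX=[AX+Bu]ds+[CX+Du]dW,\\
&dY=-\big[(A-EI-FC)^\top Y+(C-FI)^\top Z+QX+S^\top u+q\big]ds+ZdW,\\
&X(t)=x,\qquad Y(\cdot)\in\Lmu(\dbR^n),
\end{aligned}\right.
\end{equation}
together with the stationarity condition
\begin{equation}\label{stat}
(B-FD)^\top Y+D^\top Z+SX+Ru+r=0,\qquad\hbox{a.e. }s\ges t,\ \hbox{a.s.}
\end{equation}
In an {\it adapted solution}, the processes are $\dbF^t$-progressively measurable, $Z$ has locally square integrable paths, and $Y$ is continuous with
\begin{equation}\label{Lp}
\dbE\sup_{s\in[t,T]}|Y(s)|^p<\infty\qquad\hbox{for some $p>1$ and all finite $T>t$.}
\end{equation}
This includes the usual $L^2$ solutions. By H\"older's inequality, it also includes those obtained in \cite{LY} from the classical problem, for which $\dbE\sup_{[t,T]}\mu_t|Y|^2<\infty$. We first show that \eqref{FBSDE}--\eqref{stat} is sufficient for optimality.

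\begin{lemma}\label{verify}
Let {\rm(H)} hold, $x\in\dbR^n$ and $u(\cdot)\in\Umu$. If \eqref{FBSDE} has an adapted solution satisfying \eqref{stat}, then $u(\cdot)$ is open-loop optimal, and no other control is.
\end{lemma}

\begin{proof}
For $w\in\Umu$, let $\xi=X(\cdot\,;t,0,w)$. Expanding the cost and using (H), we have
\begin{equation}\label{expand}
\begin{aligned}
J(t,x;u+w)-J(t,x;u)&=2\ell(w)+(Q\xi,\xi)_\mu+2(S\xi,w)_\mu+(Rw,w)_\mu\\
&\ges2\ell(w)+\delta\|w\|_\mu^2,
\end{aligned}
\end{equation}
where $\ell(w)=(QX+S^\top u+q,\xi)_\mu+(SX+Ru+r,w)_\mu$. It remains to show that $\ell=0$. By \eqref{estimate} with $\Th=0$, $\ell$ is a bounded linear functional. Since $w\mathbf 1_{\{|w|\les k\}}\to w$ in norm, we may assume that $w$ is bounded, so that $\xi$ has all moments. By \eqref{Ito}, \eqref{FBSDE} and \eqref{stat},
$$\mu_t(T)\lan Y(T),\xi(T)\ran=-\int_t^T\mu_t\big[\lan QX+S^\top u+q,\xi\ran+\lan SX+Ru+r,w\ran\big]ds+M(T).$$
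On bounded intervals, the left-hand side is dominated by an integrable random variable, by \eqref{Lp} and H\"older's inequality. So is the integral, by the Cauchy--Schwarz inequality. Thus $M$ is a martingale, and
$$\phi(T)\equiv\dbE\big[\mu_t(T)\lan Y(T),\xi(T)\ran\big]\to-\ell(w),\qquad T\to\infty.$$
But $\int_t^\infty|\phi(T)|dT\les\|Y\|_\mu\|\xi\|_\mu<\infty$, so this limit is zero.
\end{proof}

Next, we write down a solution. Let $\bar X$ solve \eqref{closed} under the strategy $(\bTh,\bar v(\cdot))$, and set
\begin{equation}\label{ansatz}
\bar u=\bTh\bar X+\bar v,\qquad\bar Y=P\bar X+\eta,\qquad\bar Z=P(C\bar X+D\bar u).
\end{equation}
All four processes have finite norm $\|\cdot\|_\mu$, by \eqref{estimate} and Proposition \ref{affine}. As $\bar v$ and $\eta$ are deterministic, $\bar X$ and $\bar Y$ have all moments. By \eqref{barTh} and \eqref{barv}, the left-hand side of \eqref{stat} is
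\begin{equation}\label{check1}
\cS(P)\bar X+\cR(P)\bar u+\widehat B^\top\eta+r=\cR(P)(\bar u-\bTh\bar X-\bar v)=0.
\end{equation}
Further, $d\bar Y=[P(A\bar X+B\bar u)+\dot\eta]ds+\bar ZdW$. We have $\cS(P)^\top=-\bTh^\top\cR(P)$, and the ARE says that $\cQ(P)=-\bTh^\top\cS(P)$. Using \eqref{eta} and then these two relations,
\begin{equation}\label{check2}
\begin{aligned}
&P(A\bar X+B\bar u)+\dot\eta+(A-EI-FC)^\top\bar Y+(C-FI)^\top\bar Z+Q\bar X+S^\top\bar u+q\\
&\qquad=\cQ(P)\bar X+\cS(P)^\top\bar u-\bTh^\top(\widehat B^\top\eta+r)\\
&\qquad=-\bTh^\top\big[\cS(P)\bar X+\cR(P)\bar u+\widehat B^\top\eta+r\big]=0.
\end{aligned}
\end{equation}
Hence $(\bar X,\bar u,\bar Y,\bar Z)$ is an adapted solution of \eqref{FBSDE}--\eqref{stat}. The two main results now follow.

\begin{theorem}\label{open-thm}
Let {\rm(H)} hold and $(t,x)\in[0,\infty)\times\dbR^n$. A control $u(\cdot)\in\Umu$ is open-loop optimal for Problem {\rm(LQ)} if and only if FBSDE \eqref{FBSDE} has an adapted solution satisfying \eqref{stat}. There is exactly one such control, namely $\bar u(\cdot)$ in \eqref{ansatz}.
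\end{theorem}

\begin{proof}
Sufficiency is Lemma \ref{verify}. The same lemma, applied to \eqref{ansatz}, shows that $\bar u$ is the unique optimal control. So if $u$ is optimal, then $u=\bar u$, and \eqref{ansatz} is the required solution.
\end{proof}

\begin{theorem}\label{closed-thm}
Let {\rm(H)} hold and $t\ges0$. Then ARE \eqref{ARE} has a unique weighted $L^2$-stabilizing solution $P\in\dbS^n_{++}$, equation \eqref{eta} has a unique solution $\eta(\cdot)\in\Lmu(\dbR^n)$, and Problem {\rm(LQ)} is closed-loop solvable. A strategy is closed-loop optimal if and only if it is the pair $(\bTh,\bar v(\cdot))\in\Stab\times\Umu$ given by \eqref{barTh}--\eqref{barv}.
\end{theorem}

\begin{proof}
The assertions on $P$ and $\eta$ are Propositions \ref{Riccati} and \ref{affine}. By \eqref{estimate}, every outcome of a strategy is a control, and every control $u$ is the outcome of the strategy $(0,u)$. Thus a strategy is closed-loop optimal exactly when its outcome is open-loop optimal for every $x$. By Theorem \ref{open-thm}, $(\bTh,\bar v)$ has this property.

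Let $(\Th,v)$ have it too, and write $\bar X_x$ for the optimal state starting from $x$. Uniqueness of the optimal control gives
$$(\Th-\bTh)\bar X_x+v-\bar v=0\qquad\hbox{a.e., a.s.},\quad\hbox{for every }x\in\dbR^n.$$
Subtracting the case $x=0$, we see that the continuous process $(\Th-\bTh)(\bar X_x-\bar X_0)$ vanishes. Its value at time $t$ is $(\Th-\bTh)x$. Hence $\Th=\bTh$, and then $v=\bar v$.
\end{proof}

\begin{remark}
Theorems \ref{open-thm} and \ref{closed-thm} contain Theorems 5.2 and 5.3 of \cite{LY}, respectively. The latter is stated there as an equivalence, and we have shown that both of its sides hold under (H). Also, $\bar Y$ has all moments and $\|\bar Z\|_\mu<\infty$, so Theorem \ref{open-thm} remains true if these properties are required of an adapted solution.
\end{remark}

\section{An Extension}

The same argument applies to the nonhomogeneous system discussed in \cite[Section 6]{LY}:
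\begin{equation}\label{nonhom}
dX=[AX+Bu+b]ds+[CX+Du+\sigma]dW,\qquad X(t)=x.
\end{equation}
The terms $b$ and $\sigma$ are likewise added to \eqref{closed} and to the forward equation in \eqref{FBSDE}. The set $\Stab$ and the matrices $P$, $\bTh$ are unchanged.

\begin{corollary}
Let {\rm(H)} hold, and let $b,\sigma:[0,\infty)\to\dbR^n$ be deterministic and measurable, with $\int_0^\infty e^{-Es}(|b(s)|^2+|\sigma(s)|^2)ds<\infty$. Then Theorems \ref{open-thm} and \ref{closed-thm} hold for \eqref{nonhom}, provided that $\bar Z=P(C\bar X+D\bar u+\sigma)$ in \eqref{ansatz}, and that $q$ and $r$ in \eqref{barv}--\eqref{eta-formula} are replaced by
$$\widehat q=q+Pb+(C-FI)^\top P\sigma,\qquad\widehat r=r+D^\top P\sigma.$$
\end{corollary}

\begin{proof}
In the proof of Lemma \ref{Lyap}(ii), the bound for the bracket becomes $-\delta|X|^2+K(|v|^2+|b|^2+|\sigma|^2)$, so the states still have finite norm. The difference of two states solves the homogeneous equation, so the proof of Lemma \ref{verify} is unaffected. The left-hand sides of \eqref{check1} and \eqref{check2} gain the terms $D^\top P\sigma$ and $Pb+(C-FI)^\top P\sigma$, which turn $r$ and $q$ into $\widehat r$ and $\widehat q$. These functions satisfy the condition in (H), so Proposition \ref{affine} applies to them. The proofs of the two theorems are then the same.
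\end{proof}

\section{Conclusions}

Under (H), the infinite horizon LQ problem with a recursive cost is solved by a Lyapunov lemma, a minimization of the trace over a closed set of matrices, an explicit integral, and an integration by parts. The argument uses the positive definiteness of the weights and the fact that the data are deterministic. Both are assumed in the main theorems of \cite{LY}. It does not replace the theory of \cite{SY18,SY20} for indefinite weights or random data.

\end{document}
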